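\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\CSSMinDist}{\prob{CSSMinDist}}
\newcommand{\MultGapCSSDist}{\prob{MultGapCSSDist}}
\newcommand{\AddGapCSSDist}{\prob{AddGapCSSDist}}
\newcommand{\MaxCut}{\prob{MaxCut}}

\begin{document}
\title{A short proof of the hardness of approximating\\ minimum distances of CSS codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grigorescu, Jha and Samperton used hypergraph product codes to show that the distance of a CSS code on $N$ qubits is $\NP$-hard, under Karp reductions, to compute exactly, to approximate within any constant factor, and to approximate within an additive term $\tau\sqrt N$ for some constant $\tau>0$. We give a short proof of this theorem. The reduction replaces each bit of a classical code by the parity of one row of a square array, as in Shor's nine-qubit code, and the quantum distance can then be read off from its definition. We also include the known proof of the classical hardness result, so the whole argument assumes only the $\NP$-hardness of circuit satisfiability.

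The same lemma shows that the exact and additive statements do not need the classical minimum distance problem at all. Both follow directly from \MaxCut, even for codes with one logical qubit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The distance of a quantum code determines how many errors it can correct, so one would like to compute it from the code's parity checks. For classical linear codes this task is $\NP$-hard, both exactly \cite{Var97} and approximately \cite{DMS03,CW12,AK14,BGLR25}. Kapshikar and Kundu \cite{KK23} carried these results over to quantum codes. Grigorescu, Jha and Samperton \cite{GJS25} then gave a direct reduction to Calderbank--Shor--Steane (CSS) codes. In this paper we show that the idea behind the first quantum code, Shor's \cite{Sho95}, is already enough for such a reduction.

\subsection{The Setup}

A CSS code is given by two classical codes with $C_2^\perp\le C_1$. Its distance is the smaller of two numbers: the least weight in $C_1\setminus C_2^\perp$ and the least weight in $C_2\setminus C_1^\perp$. Our goal is the following main theorem of \cite{GJS25}.

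\begin{Theorem}[Informal]
Computing the distance of a CSS code on $N$ qubits is $\NP$-hard. So is approximating it within any constant factor, or within an additive term $\tau\sqrt N$ for some constant $\tau>0$.
\end{Theorem}

It is easy to make the first of the two numbers hard to compute. The difficulty is to keep the second one from being smaller. We place the qubits in an $n\times n$ array and impose the checks of a classical code of length $n$ on the $n$ row parities. This leaves the first number unchanged, since an odd row needs only a single $1$. It also forces the words of $C_2$ to have constant rows, so the second number is at least $n$. That is the entire reduction.

The argument applies equally well to the least weight in a \emph{coset} of a classical code, which is much easier to prove hard than the minimum distance. This gives a second route to two of the three statements.

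\begin{Theorem}[Informal]
The exact and additive statements follow directly from the $\NP$-hardness of \MaxCut. They hold for codes with one logical qubit, and for every constant $\tau>0$.
\end{Theorem}

\subsection{Related Work}

The four earlier proofs that we know all start from the classical minimum distance problem, and each needs a further ingredient to control the quantum distance.
\begin{itemize}
\item Kapshikar and Kundu \cite{KK23} use codeword stabilized codes, a distance bound for graph states of $4$-cycle-free graphs, and a conversion of stabilizer codes to CSS codes.
\item Grigorescu, Jha and Samperton \cite{GJS25} take the hypergraph product with a repetition code and invoke the distance theorem of Tillich and Z\'emor \cite{TZ14}. For the additive statement they pass through an intermediate classical gap problem. Their proof is the closest to ours, and the idea of pairing the input with a repetition code is theirs.
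\item Ostrovsky \cite{Ost26} constructs a self-dual code of large distance and adds to it a doubled copy of the input code.
\item Kapshikar \cite{Kap26} uses codeword stabilized codes on random graphs, which gives a randomized reduction.
\end{itemize}
The last two works obtain an additive gap linear in $N$. This is stronger than the theorem of \cite{GJS25}, and we do not reprove it. Nor do we treat the separate results of \cite{GJS25} on graph states.

Our proof of Theorem~\ref{thm:main} needs none of these ingredients. The codes in it are not new. They are generalized Shor codes, whose parameters are given by Bacon and Casaccino \cite{BC06}, and these parameters include the case $B=\{0\}$ of Lemma~\ref{lem:array}. Our contribution is to use them for hardness, and to observe that the version for nested codes $B<C$ bypasses the classical minimum distance problem in the exact and additive cases.

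\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the problems. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, using a classical fact whose proof is in Appendix~\ref{app:classical}. The rest is not needed for Theorem~\ref{thm:main}: Section~\ref{sec:maxcut} proves Theorem~\ref{thm:maxcut}, and Section~\ref{sec:outlook} discusses the scope of the method.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Classical codes and their distance problem}

A \emph{code} of length $n$ is a subspace $C\le\FF_2^n$ of row vectors, and $C^\perp$ is its dual under the dot product $\langle\cdot,\cdot\rangle$. We write $\wt$ for Hamming weight and $\one$ for the all-ones vector. The \emph{distance} $d(C)$ of a non-zero code is the least weight of a non-zero word. A matrix is treated as a word by reading it row by row. Codes may be specified by generator matrices or by parity-check matrices, since Gaussian elimination converts between the two and removes redundant rows.

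We use the hardness of the classical problem in the following form. It follows from \cite[Theorem~1.1]{AK14} by tensoring. Appendix~\ref{app:classical} gives a complete proof, following \cite{BGLR25}.

\begin{Fact}\label{fact:classical}
For every $\gamma\ge1$ there are a constant $\beta>0$ and a deterministic polynomial-time algorithm that maps a Boolean circuit to a non-zero code $C\le\FF_2^n$ and an integer $t\ge\beta n$, such that $d(C)\le t$ if the circuit is satisfiable and $d(C)>\gamma t$ otherwise.
\end{Fact}

\subsection{CSS codes and their distance problems}

Codes $C_1,C_2\le\FF_2^N$ with $C_2^\perp\le C_1$ define a quantum code $CSS(C_1,C_2)$ on $N$ qubits \cite{CS96,Ste96}. It encodes $k=\dim C_1-\dim C_2^\perp$ logical qubits, and we always have $k\ge1$. Its distance is
\[
d_{CSS}=\min\{\wt(a): a\in(C_1\setminus C_2^\perp)\cup(C_2\setminus C_1^\perp)\},
\]
and we call it an $[[N,k,d_{CSS}]]$ code. Nothing else about quantum codes will be used.

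In each of the following problems, an instance consists of an integer $t\ge0$ and parity-check matrices $H_X,H_Z$ for $C_1,C_2$ with $H_XH_Z^T=O$. The numbers $\gamma\ge1$, $\tau>0$ and $\epsilon>0$ are fixed. In the two gap problems, one of the listed cases is promised to hold.

\begin{quote}
\underline{Exact distance ($\CSSMinDist$)}

\textbf{Output:} YES if $d_{CSS}\le t$, and NO if $d_{CSS}>t$.
\end{quote}
\begin{quote}
\underline{Multiplicative gap ($\MultGapCSSDist_\gamma$)}

\textbf{Output:} YES if $d_{CSS}\le t$, and NO if $d_{CSS}>\gamma t$.
\end{quote}
\begin{quote}
\underline{Additive gap ($\AddGapCSSDist_{\tau,\epsilon}$)}

\textbf{Output:} YES if $d_{CSS}\le t$, and NO if $d_{CSS}>t+\tau N^\epsilon$.
\end{quote}

The exact problem is in $\NP$, with the word $a$ as witness, so it is $\NP$-complete once it is $\NP$-hard.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

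Let $\pi:\FF_2^{n\times n}\to\FF_2^n$ send a matrix to its vector of row parities: $\pi(M)_i=\sum_j M_{ij}$.

\begin{Lemma}\label{lem:array}
Let $B$ be a proper subcode of $C\le\FF_2^n$, and let $d$ be the least weight of a word in $C\setminus B$. Put
\[
C_1=\pi^{-1}(C),\qquad C_2=\pi^{-1}(B)^\perp .
\]
Then $CSS(C_1,C_2)$ is an $[[n^2,\ \dim C-\dim B,\ d]]$ code.
\end{Lemma}

\begin{proof}
We have $C_2^\perp=\pi^{-1}(B)\le C_1$, with codimension $\dim C-\dim B$ because $\pi$ is onto.

The set $C_1\setminus C_2^\perp$ is $\pi^{-1}(C\setminus B)$. A lightest matrix with row parities $c$ has a single $1$ in each odd row and no other $1$'s, so it has weight $\wt(c)$. Hence the least weight in $C_1\setminus C_2^\perp$ is $d$.

A matrix consisting of two $1$'s in the same row lies in $\ker\pi$, so every word of $C_2$ is orthogonal to it. Hence every word of $C_2$ has constant rows, and a non-zero one has weight at least $n\ge d$.
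\end{proof}

The parity-check matrices can be computed in polynomial time. If $H$ is a parity-check matrix of $C$, take $H_X=H\otimes\one$, and let the rows of $H_Z$ be a basis of $\pi^{-1}(B)$. For $C=\{000,111\}$ and $B=\{0\}$, the result is Shor's nine-qubit code.

\setcounter{Theorem}{0}
\begin{Theorem}[\cite{GJS25}]\label{thm:main}
There is a constant $\tau>0$ such that the following problems are $\NP$-hard under Karp reductions:
\begin{itemize}
\item $\CSSMinDist$;
\item $\MultGapCSSDist_\gamma$, for every $\gamma\ge1$;
\item $\AddGapCSSDist_{\tau,\epsilon}$, for every $0<\epsilon\le\frac12$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $(C,t)$ from Fact~\ref{fact:classical}, apply Lemma~\ref{lem:array} with $B=\{0\}$, and keep the threshold $t$. The resulting code has $N=n^2$ and $d_{CSS}=d(C)$. This proves the second item, and the first is its case $\gamma=1$. For the third, take $\gamma=2$ and $\tau=\beta$. An unsatisfiable circuit then gives
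\[
d_{CSS}>2t\ge t+\beta n=t+\tau N^{1/2}\ge t+\tau N^{\epsilon}. \qedhere
\]
\end{proof}

\section{Hardness directly from maximum cuts}
\label{sec:maxcut}

The problem \MaxCut{} asks, given an unweighted graph with $n$ edges and an integer $s\le n$, whether some cut contains at least $s$ edges. It is $\NP$-complete \cite{GJS76}, and it is well known to be a nearest codeword problem for the cut space of the graph (see \cite{BN90}). Lemma~\ref{lem:array} turns it into a CSS distance problem. To open an additive gap we use concatenation \cite{KL96} with Steane's code \cite{Ste96}, whose standard analysis we recall.

\begin{Lemma}\label{lem:steane}
From an $[[N,k,d]]$ CSS code one can compute a $[[7N,k,3d]]$ CSS code in polynomial time.
\end{Lemma}

\begin{proof}
Let $S$ be the Hamming code of length $7$. Its even words form $S^\perp$, and its odd words form $\one+S^\perp$ and have least weight $3$. So the dot product of two words of $S$ is the product of their parities.

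For $D\le\FF_2^N$, let $\widehat D$ consist of the $N\times7$ matrices whose rows lie in $S$ and whose vector of row parities lies in $D$. It contains all matrices with rows in $S^\perp$, so any matrix orthogonal to $\widehat D$ has its rows in $S$. For matrices with rows in $S$, the dot product equals that of their parity vectors. Hence $(\widehat D)^\perp=\widehat{D^\perp}$.

It follows that replacing $(C_1,C_2)$ by $(\widehat{C_1},\widehat{C_2})$ gives a CSS code with the same $k$. Its distance is the least weight of a matrix with rows in $S$ and parity vector $a\in(C_1\setminus C_2^\perp)\cup(C_2\setminus C_1^\perp)$. For a given $a$, this least weight is $3\wt(a)$.
\end{proof}

\begin{Theorem}\label{thm:maxcut}
There are Karp reductions from \MaxCut{} to the following problems, all producing codes with exactly one logical qubit:
\begin{itemize}
\item $\CSSMinDist$;
\item $\AddGapCSSDist_{\tau,\epsilon}$, for every $\tau>0$ and every $0<\epsilon<\log_7 3=0.564\ldots$
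\end{itemize}
\end{Theorem}

\begin{proof}
We may assume that the graph $(V,E)$ is not bipartite, by adding a disjoint triangle and increasing $s$ by $2$. Let $n=|E|$, and let
\[
B=\{(y_u+y_v)_{uv\in E}: y\in\FF_2^V\},\qquad C=B\cup(\one+B).
\]
The words of $B$ are the indicator vectors of cuts, so $\one\notin B$. The words of $C\setminus B$ are their complements. Lemma~\ref{lem:array} therefore gives an $[[N,1,d]]$ code, where $N=n^2$ and $n-d$ is the size of a maximum cut. The threshold $t=n-s$ proves the first item.

Now apply Lemma~\ref{lem:steane} $r$ times and use the threshold $3^rt$. The length becomes $7^rN$, and the distance is at most $3^rt$ in the YES case and at least $3^rt+3^r$ in the NO case. Since $3>7^\epsilon$, some $r=O(\log N)$ satisfies $3^r>\tau(7^rN)^\epsilon$. For this $r$ the length is polynomial in $n$, which proves the second item.
\end{proof}

\section{Discussion and outlook}
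\label{sec:outlook}

\subsection{Does a small number of logical qubits help?}

The distance of a classical code of dimension $k$ can be found by listing its $2^k$ words. Kapshikar \cite[Section~1.3]{Kap26} raises the possibility of a $2^{O(k)}\operatorname{poly}(N)$ time algorithm for the distance of a quantum code with $k$ logical qubits. By Theorem~\ref{thm:maxcut}, no such deterministic algorithm exists unless $\mathsf P=\NP$.

\subsection{What does the array not give?}

In Lemma~\ref{lem:array} the code $C_2^\perp$ contains words of weight $2$ (for $n\ge2$), so the quantum code is degenerate whenever $d\ge3$. The method therefore does not give hardness under the non-degeneracy promise of \cite{KK23,Ost26}, which is not part of the theorem of \cite{GJS25}. The distance in Lemma~\ref{lem:array} is also at most $\sqrt N$. Theorem~\ref{thm:maxcut} shows that Steane's code suffices to pass the square-root barrier suggested in \cite{GJS25}, but it stops well short of the linear gap of \cite{Ost26,Kap26}.

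\appendix
\section{Appendix: proof of Fact \ref{fact:classical}}
\label{app:classical}

This argument is due to Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR25}, and we include it only to keep the paper self-contained. The balanced code is from \cite{AGHP92}, and the estimate for rank at least two goes back to \cite{AK14}.

\begin{proof}
\emph{From circuits to rank one.} We may assume that the circuit consists of NAND gates. Number its inputs and gates $1,\dots,m$, with $m$ the output. Let $W$ be the space of symmetric binary matrices $(X_{ij})_{0\le i,j\le m}$ satisfying
\[
X_{0i}=X_{ii}\ \text{ for all } i,\qquad
X_{kk}=X_{00}+X_{ij}\ \text{ for each gate } k=\mathrm{NAND}(i,j),\qquad
X_{mm}=X_{00}.
\]
A symmetric binary matrix of rank one has the form $x^Tx$ with $x\ne0$. For such a matrix the first equations hold exactly when $x_0=1$, and the others then say that $x_1,\dots,x_m$ is an accepting computation. So $W$ contains a matrix of rank one if and only if the circuit is satisfiable.

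\emph{A balanced code.} Let $q$ be the least power of two with $q\ge10m$. Construct $\FF_q$ by exhaustive search, and identify it with $\FF_2^{\log_2q}$ as a vector space. Put $L=q^2$, and let $G$ be the $(m+1)\times L$ binary matrix defined by
\[
xG=\Big(\big\langle b,\ x_0+x_1a+\dots+x_ma^m\big\rangle\Big)_{a,b\in\FF_q}.
\]
For $x\neq0$ the polynomial has at most $m\le q/10$ roots, and each non-root $a$ contributes exactly $q/2$ ones. Thus $\frac9{20}L\le\wt(xG)\le\frac12L$.

\emph{From rank to weight.} Let $C_0=\{G^TXG:X\in W\}$, a code of length $L^2$. Since $G$ has full row rank, $Y=G^TXG$ has the same rank as $X$. All rows and columns of $Y$ lie in the row space of $G$. If $X=x^Tx$, then $\wt(Y)=\wt(xG)^2\le L^2/4$. If $X$ has rank at least two, then $Y$ has two linearly independent rows $u,v$. The union of their supports has size
\[
\tfrac12\big(\wt(u)+\wt(v)+\wt(u+v)\big)\ge\tfrac32\cdot\tfrac9{20}L,
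\]
and each of the corresponding columns of $Y$ is non-zero. Hence $\wt(Y)\ge\frac32\big(\frac9{20}L\big)^2>\frac65\cdot L^2/4$. If $W=\{0\}$, the circuit is unsatisfiable, and we take $C_0=\{0,\one\}$ instead. In all cases $d(C_0)\le L^2/4$ if the circuit is satisfiable, and $d(C_0)>\frac65\cdot L^2/4$ otherwise.

\emph{Amplification.} The tensor product $D\otimes D'$ consists of the matrices with columns in $D$ and rows in $D'$, and its distance is $d(D)d(D')$. Indeed, a non-zero row meets at least $d(D')$ non-zero columns, and the product of two lightest words attains the bound. Fix $r\ge1$ with $(6/5)^r\ge\gamma$. Then $C=C_0^{\otimes r}$, of length $n=L^{2r}$, has the required properties with $t=(L^2/4)^r$ and $\beta=4^{-r}$.
\end{proof}

\begin{thebibliography}{AGHP92}

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms} 3, 1992.

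\bibitem[AK14]{AK14} P.~Austrin and S.~Khot. A simple deterministic reduction for the gap minimum distance of code problem. \emph{IEEE Trans. Inform. Theory} 60, 2014. arXiv:1010.1481.

\bibitem[BC06]{BC06} D.~Bacon and A.~Casaccino. Quantum error correcting subsystem codes from two classical linear codes. arXiv:quant-ph/0610088, 2006.

\bibitem[BGLR25]{BGLR25} V.~Bhattiprolu, V.~Guruswami, E.~Lee and X.~Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636. See also V.~Bhattiprolu, V.~Guruswami and X.~Ren, arXiv:2503.11131, 2025.

\bibitem[BN90]{BN90} J.~Bruck and M.~Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans. Inform. Theory} 36, 1990.

\bibitem[CS96]{CS96} A.~R.~Calderbank and P.~W.~Shor. Good quantum error-correcting codes exist. \emph{Phys. Rev. A} 54, 1996.

\bibitem[CW12]{CW12} Q.~Cheng and D.~Wan. A deterministic reduction for the gap minimum distance problem. \emph{IEEE Trans. Inform. Theory} 58, 2012.

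\bibitem[DMS03]{DMS03} I.~Dumer, D.~Micciancio and M.~Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans. Inform. Theory} 49, 2003.

\bibitem[GJS76]{GJS76} M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.

\bibitem[GJS25]{GJS25} E.~Grigorescu, V.~Jha and E.~Samperton. On the hardness of approximating minimum distances of quantum codes. arXiv:2509.21469. Conference version in FSTTCS 2025.

\bibitem[Kap26]{Kap26} U.~Kapshikar. Hardness of approximating quantum code distance beyond $\sqrt N$. arXiv:2609.33956, 2026.

\bibitem[KK23]{KK23} U.~Kapshikar and S.~Kundu. On the hardness of the minimum distance problem of quantum codes. \emph{IEEE Trans. Inform. Theory} 69, 2023. arXiv:2203.04262.

\bibitem[KL96]{KL96} E.~Knill and R.~Laflamme. Concatenated quantum codes. arXiv:quant-ph/9608012, 1996.

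\bibitem[Ost26]{Ost26} R.~Ostrovsky. Metric self-dual completion and optimal additive hardness for quantum and graph-state distance. arXiv:2609.22669, 2026.

\bibitem[Sho95]{Sho95} P.~W.~Shor. Scheme for reducing decoherence in quantum computer memory. \emph{Phys. Rev. A} 52, 1995.

\bibitem[Ste96]{Ste96} A.~M.~Steane. Multiple-particle interference and quantum error correction. \emph{Proc. Roy. Soc. London A} 452, 1996.

\bibitem[TZ14]{TZ14} J.-P.~Tillich and G.~Z\'emor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem[Var97]{Var97} A.~Vardy. The intractability of computing the minimum distance of a code. \emph{IEEE Trans. Inform. Theory} 43, 1997.

\end{thebibliography}
\end{document}
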